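# Sufficiency and Inverse Problems: What One Pass of Stochastic Gradients Retains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Descent (SGD) solves a Statistical Inverse Problem (SIP) by using each observation once and then discarding it. We show that, asymptotically, this need not cost any information. For the squared and logistic losses, the last iterate and the averaged prediction form an asymptotically sufficient statistic: an explicit formula recovers from them the full-data posterior of every prior, in total variation. Every offline procedure can therefore be reproduced after a single pass. With step size of order $n^{-1/2}$, this holds for every Hilbert–Schmidt operator with a sub-Gaussian design. For the squared loss and two standard classes of operators, we determine the admissible step-size exponents exactly, apart from the endpoints. We also show that neither the last iterate nor the average suffices alone.

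## 1 Introduction

In a SIP, an unknown function $f^\circ$ is seen only through a known operator, at random inputs and with noise:
$$Y_i=A[f^\circ](X_i)+\text{noise},\qquad i=1,\dots,n.$$
Fonseca and Saporito (2022) proposed to solve such problems by one pass of averaged SGD, an algorithm they call SGD-SIP, and gave an excess risk bound of order $n^{-1/2}$.

An excess risk bound answers only one of the questions asked of such data. One also wants to reconstruct $f^\circ$, adapt to its smoothness, locate its jumps and quantify uncertainty. Methods for these tasks usually need the sample, and after one pass the sample is gone. This paper asks what has been lost. The answer, over a range of step sizes that we identify, is nothing.

After stating our contribution and reviewing earlier work, we define sufficiency in Section 2 and give two examples in Section 3. Section 4 contains the algorithms and theorems, and Section 5 applies them to the examples. The longer proofs are in the appendices.

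### 1.1 Contribution

We prove that the output of unprojected one-pass SGD is asymptotically sufficient for an infinite-dimensional parameter (Theorem 4.6). One run serves all priors and all bounded decision problems at once. Its step size does not depend on the smoothness of $f^\circ$ or on the question asked later.

The proof rests on a general principle (Proposition 4.5). Any online predictor yields a sufficient statistic if its cumulative squared error, multiplied by the offline estimation rate, tends to zero. For SGD the first factor is $O(\sqrt n)$, and for a Hilbert–Schmidt operator with sub-Gaussian design the second is $o(n^{-1/2})$. The slow rate $n^{-1/2}$ is thus just enough.

We also prove matching negative results (Theorem 4.7). Outside our ranges of step sizes, the posterior given the output can be asymptotically singular to the posterior given the sample.

### 1.2 Literature Review

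In regular parametric models, averaged SGD agrees with maximum likelihood to first order (Polyak and Juditsky, 1992); see also Frostig et al. (2015). These arguments invert the Hessian, which has no bounded inverse in an ill-posed problem.

In infinite dimensions the theory mainly concerns rates for a given error measure and smoothness class. See Dieuleveut and Bach (2016), Shi and Yang (2024), Abhishake et al. (2024) and, for data-driven stopping, Jahn et al. (2026). On individual problems the SGD estimate can be much worse than offline gradient descent (Wu et al., 2025). Our results concern the information in the output, whatever its quality as an estimate.

Approximate sufficiency goes back to Le Cam (1964). Nonparametric equivalence theorems, such as those of Nussbaum (1996), Reiß (2008) and Meister (2011), transform the whole sample offline. In parametric models, streaming approximations of the posterior have been built from polynomial statistics (Huggins et al., 2017) and from Gaussian updates (Lee et al., 2025). We know of no earlier sufficiency theorem for SGD in an infinite-dimensional model.

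Several of our tools are borrowed. Correcting a surrogate likelihood by a linear term appears in Jordan et al. (2019), and telescoping the gradients is the starting point of Polyak and Juditsky. Localizing each half of a sample with the other half follows Schick (1986) and Nussbaum (1996). Appendix A adapts the level-by-level reasoning of Donoho et al. (1995), and the covariance bound in Appendix C is of the type used by Bach and Moulines (2013).

## 2 Problem Formulation

Let $X$ have law $\mu$ on a Polish space, and let $\mathbb H$ be a separable Hilbert space with norm $|\cdot|$. The operator is given by a measurable kernel $\Phi$ with values in $\mathbb H$:
$$Af(x)=\langle\Phi(x),f\rangle,\qquad K=A^*A=\mathbb E[\Phi(X)\otimes\Phi(X)].$$
We assume $\operatorname{tr}K<\infty$, that is, $A$ is Hilbert–Schmidt. The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $P_m$ projects onto the first $m$ eigenvectors. The unknown $f^\circ$ lies in the unit ball $\mathcal F$ of $\mathbb H$; any other radius can be absorbed into $A$.

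We use the two losses of Fonseca and Saporito, written as $\ell(y,u)=\psi(u)-yu$, with their likelihoods.

- **Squared loss:** $\psi(u)=u^2/2$, and $Y\mid X\sim N(Af^\circ(X),1)$.
- **Logistic loss:** $\psi(u)=\log(1+e^u)$, and $Y\in\{0,1\}$ has conditional mean $\psi'(Af^\circ(X))$.

Given an i.i.d. sample and a prior $\pi$ on $\mathcal F$, the empirical risk and the posterior are
$$\hat{\mathcal R}_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i,Af(X_i)),\qquad \Pi_n(df)\propto e^{-n\hat{\mathcal R}_n(f)}\pi(df).$$
A statistic is *asymptotically sufficient* if from it and $\pi$ one can compute a probability measure $\tilde\Pi_n$ with
$$\sup_\pi\ \mathbb E\,\mathrm{TV}(\Pi_n,\tilde\Pi_n)\longrightarrow0.\tag{1}$$
The supremum is over all priors on $\mathcal F$. Unless stated otherwise, probabilities refer to the joint law of $f^\circ\sim\pi$ and the sample. Corollary 4.8 gives the frequentist meaning of (1).

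We write $\mu[v]=\int v\,d\mu$, $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\|v\|_{\rm sg}=\inf\{t>0:\mu[e^{v^2/t^2}]\le2\}$.

## 3 Examples: motivation

**Deconvolution.** Convolution with the step kernel on $[0,1]$ gives $Af(x)=\int_0^xf$. Here $\mathbb H=L^2[0,1]$ and $\Phi(x)=1_{[0,x]}$, and we take $X$ uniform. A smooth $f^\circ$ and a piecewise constant one call for different reconstruction methods, and we would like to choose between them after the stream has ended.

**Functional Linear Regression.** Here $X$ is a random curve, $\Phi(x)=x$ and $Af(x)=\int_0^1x(s)f(s)\,ds$. With the squared loss, the likelihood involves the whole empirical covariance operator. With the logistic loss, it involves each curve separately. In neither case does the likelihood suggest that two functions could summarize the data.

## 4 Theoretical Results and Algorithms

**Assumption 4.1.** For constants $\kappa\ge1$ and $b>1$, one of the following holds.

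- **(G)** $\operatorname{tr}K\le\kappa$, and $\|Ah\|_{\rm sg}\le\kappa\|Ah\|_2$ for all $h\in\mathbb H$. We write **(G$_b$)** if also $\lambda_j\le\kappa j^{-b}$.
- **(E$_b$)** $|\Phi(x)|^2\le\kappa$ and $\langle\Phi(x),(K+s)^{-1}\Phi(x)\rangle\le\kappa s^{-1/b}$ for all $x$ and all $s>0$.

Condition (G) covers Gaussian covariates. Condition (E$_b$) is an embedding condition of the kind common in kernel learning (Fischer and Steinwart, 2020), and it allows $Ah$ to concentrate on small sets. Its second part is equivalent to
$$|Ah(x)|^2\le\kappa s^{-1/b}\big(\|Ah\|_2^2+s|h|^2\big)\quad\text{for all }h.\tag{2}$$

The operator may change with $n$ as long as $\kappa$ and $b$ stay fixed. Constants $c,C$ do not depend on $n$, the prior or the operator, and inequalities are asserted for large $n$.

### 4.1 Preliminaries

**Lemma 4.2.** Let Assumption 4.1 hold. For $f\in\mathcal F$ and $g\in\mathbb H$, put $\delta=A(g-f)$ and $r=\psi'(Ag)-\psi'(Af)$.

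1. $r^2\le r\delta\le\delta^2$, and $\||\Phi|\|_{\rm sg}\le C$.
2. If $|g|\le L$, then $\|\delta\|_2\le C_L\|r\|_2$.
3. Under (G), $\|r\|_{\rm sg}\le C\|r\|_2$.
4. Under (E$_b$), $\|Ah\|_\infty^2\le2\kappa|h|^{2/b}\|Ah\|_2^{2-2/b}$ for all $h$.

*Proof.* The pointwise inequalities follow from $0<\psi''\le1$. Under (E$_b$), $|\Phi|$ is bounded. Under (G), expanding $\Phi$ in the eigenbasis and applying Jensen's inequality with weights $\lambda_j/\operatorname{tr}K$ gives $\mu[\exp(|\Phi|^2/(\kappa^2\operatorname{tr}K))]\le2$.

Parts 2 and 3 are immediate for the squared loss, so consider the logistic loss. Under (E$_b$), part 2 holds because $\psi''$ is bounded below on bounded intervals. Under (G), the Paley–Zygmund and Markov inequalities give a set of measure at least $c$ on which $|\delta|\ge\|\delta\|_2/2$ and $|Af|\le C$. Hence $\|r\|_2\ge c\min(1,\|\delta\|_2)$. Also $|r|\le\min(1,|\delta|)$, so $\|r\|_{\rm sg}\le C\min(1,\|\delta\|_2)$. Parts 2 and 3 follow.

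For part 4, let $s$ decrease to $\|Ah\|_2^2/|h|^2$ in (2). ∎

Next we record how well $f^\circ$ can be located offline. Let
$$\varepsilon_n^2=\min_{m\ge1}\big(m/n+\lambda_{m+1}\big).$$
Since $j\lambda_j\le\kappa$, we have $\varepsilon_n^2\le Cn^{-1/2}$. For a fixed operator $j\lambda_j\to0$, and therefore $\varepsilon_n^2=o(n^{-1/2})$. Define
$$\begin{aligned}&p=6,&&\omega_n(t)=C(\varepsilon_n^2+t/n)&&\text{under (G)},\\&p=2(b+1),&&\omega_n(t)=C(\log n)^3(t/n)^{b/(b+1)}&&\text{under (E}_b).\end{aligned}$$

**Lemma 4.3.** Let Assumption 4.1 hold, and let $f'$ be drawn from the posterior given one half of the sample. For every prior and $1\le t\le n^{2/3}$,
$$\mathbb P\big(\|A(f'-f^\circ)\|_p^2>\omega_n(t)\big)\le Ce^{-t}.$$

The proof is in Appendix A.

### 4.2 Unbiased Surrogate of the Empirical Risk

An *online predictor* is a sequence of functions $\hat y_i\in L^2(\mu)$, where $\hat y_i$ is computed from the first $i-1$ observations. Its stochastic gradients are
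$$u_i=(\hat y_i(X_i)-Y_i)\Phi(X_i).$$
Let $\bar y_n$ and $\bar u_n$ be the averages of the $\hat y_i$ and the $u_i$. Define
$$\tilde{\mathcal R}_n(f)=\mu[\ell(\bar y_n,Af)]+\langle\bar u_n,f\rangle,\qquad\tilde\Pi_n(df)\propto e^{-n\tilde{\mathcal R}_n(f)}\pi(df).\tag{3}$$
The surrogate uses the averaged predictions as labels and adds a linear correction.

**Lemma 4.4.** For every $f$,
$$n\big(\hat{\mathcal R}_n-\tilde{\mathcal R}_n\big)(f)=\sum_{i=1}^n\Big\{\ell(\hat y_i,Af)(X_i)-\mu[\ell(\hat y_i,Af)]\Big\}.\tag{4}$$

*Proof.* We have $\ell(Y_i,Af(X_i))=\ell(\hat y_i,Af)(X_i)+\langle u_i,f\rangle$. Sum over $i$ and use that $\ell$ is affine in its first argument. ∎

For fixed $f$, the right side of (4) is a martingale, and in general it is not small. The next result shows that it is nevertheless almost constant in $f$ where the posterior has its mass.

**Proposition 4.5.** Let Assumption 4.1 hold, and fix $q\in(2,p]$ with $1/p+1/q<1/2$. Put $r_i=\hat y_i-\psi'(Af^\circ)$. Suppose that, along every sequence of priors,
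$$\mathbb P\Big(\max_i\|r_i\|_{\rm sg}\le C\Big)\to1,\qquad\sum_{i=1}^n\|r_i\|_q^2=O_P(Q_n),\tag{5}$$
where $Q_n\ge\sqrt n$ and $Q_n\,\omega_n(1)\to0$. Then the measure $\tilde\Pi_n$ in (3) satisfies (1). This remains true if $\mu$ in (3) is replaced by the empirical law of $n$ fresh unlabeled inputs.

The proof is in Appendix B.

### 4.3 Proposed Algorithms

The first algorithm is the SGD-SIP recursion with constant step size $\alpha=\eta n^{-\theta}$, where $\eta>0$ and $0<\theta<1$ are fixed.

> **Algorithm 1: the pass**
> Set $g_0=0$. For $i=1,\dots,n$:
> $\quad\hat y_i=\psi'(Ag_{i-1})$;
> $\quad g_i=g_{i-1}-\alpha(\hat y_i(X_i)-Y_i)\Phi(X_i)$.
> **Output:** $g_n$ and $\bar y_n=\frac1n\sum_i\hat y_i$.

The gradients telescope, so $\bar u_n=-g_n/(n\alpha)$ and the output determines (3).

> **Algorithm 2: learning after the pass**
> **Input:** $g_n$, $\bar y_n$ and any prior $\pi$ on $\mathcal F$.
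> Set $\tilde{\mathcal R}_n(f)=\mu[\ell(\bar y_n,Af)]-\langle g_n,f\rangle/(n\alpha)$.
> **Output:** $\tilde\Pi_n\propto e^{-n\tilde{\mathcal R}_n}\pi$.

For the squared loss, $\bar y_n=A(\hat f_n-g_n/n)$, where $\hat f_n=\frac1n\sum_{i=1}^ng_i$ is the SGD-SIP estimate. The only change to SGD-SIP is then to keep the last iterate too. For the logistic loss, one averages the predicted probabilities, which takes one application of $A$ per step.

### 4.4 Main Results

Define the intervals
$$I_G(b)=\Big(\frac1{b+1},\ \frac b{b+1}\Big),\qquad I_E(b)=\Big(\frac1{b+1},\ \frac{b^2-1}{b^2+b-1}\Big).$$

**Theorem 4.6 (sufficiency).** The output of Algorithm 2 satisfies (1) in each of the following cases.

1. Condition (G) holds and $n^{\max(\theta,1-\theta)}\varepsilon_n^2\to0$, with either loss. This includes $\theta=1/2$ for every fixed operator satisfying (G), and every $\theta\in I_G(b)$ under (G$_b$).
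2. Condition (E$_b$) holds and $\theta\in I_E(b)$. For the logistic loss we also require $\theta\ge1/2$.

In both cases $\mu$ may be replaced in Algorithm 2 by the empirical law of $n$ fresh unlabeled inputs.

**Theorem 4.7 (sharpness).** Take the squared loss and $b>1$. Fix either (G$_b$) with $I_G(b)$, or (E$_b$) with $I_E(b)$. Suppose one of the following:

1. $T_n=(g_n,\hat f_n)$, and $\theta$ is smaller than the left endpoint or larger than the right endpoint of the interval;
2. $T_n=g_n$ or $T_n=\hat f_n$, and $\theta\in(0,1)$ is arbitrary.

Then there are operators $A_n$ satisfying the condition with an absolute constant $\kappa$, and priors $\pi_n$, such that
$$\mathbb E\,\mathrm{TV}\big(\Pi_n,\ \mathrm{Law}(f^\circ\mid T_n)\big)\longrightarrow1.$$

The proofs are in Appendices C and D. Since $\mathrm{Law}(f^\circ\mid T_n)=\mathbb E[\Pi_n\mid T_n]$, Jensen's inequality shows that in Theorem 4.7 every measure computed from $T_n$ has expected distance at least $1/2-o(1)$ from $\Pi_n$.

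The two theorems single out the step size $n^{-1/2}$: its exponent is the only one that works on all the classes (G$_b$). On (E$_b$) it works when $b>(1+\sqrt5)/2$ and fails when $b<(1+\sqrt5)/2$. For the squared loss on (E$_b$), some exponent works when $b>\sqrt2$, and none does when $b<\sqrt2$.

The data enter Algorithm 2 through a single vector:
$$n\tilde{\mathcal R}_n(f)=n\mu[\psi(Af)]-\langle S_n,f\rangle,\qquad S_n=nA^*\bar y_n+g_n/\alpha.$$
An error of norm $o(1)$ in $S_n$ does not affect (1), so the result does not depend on encoding the sample in the digits of the iterates. In fact, finitely many coordinates of $S_n$ are enough.

**Corollary 4.8 (the sample can be regenerated).** Under the conditions of Theorem 4.6, let $n\lambda_{m_n+1}\to0$. There is a randomized map, depending on $\mu$ but not on $f^\circ$, that turns $P_{m_n}S_n$ into a synthetic sample of size $n$ such that
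$$\sup_{f^\circ\in\mathcal F}\mathrm{TV}\big(\mathrm{Law}_{f^\circ}(\text{synthetic sample}),\ \mathrm{Law}_{f^\circ}(\text{true sample})\big)\longrightarrow0.$$

*Proof.* We use the randomization criterion (Le Cam, 1964; Torgersen, 1991, Chapter 6). Take two dominated experiments on Polish spaces. Suppose that for all finitely supported priors, finite action sets and losses in $[0,1]$, the Bayes risk in the first exceeds that in the second by at most $\epsilon$. Then a Markov kernel carries the first to the second within total variation $2\epsilon$, uniformly in the parameter.

Apply this with parameter set $P_{m_n}\mathcal F$. There $\tilde\Pi_n$ depends only on $P_{m_n}S_n$, and acting optimally for $\tilde\Pi_n$ costs at most $2\,\mathbb E\,\mathrm{TV}(\Pi_n,\tilde\Pi_n)$ in Bayes risk. This gives the map on $P_{m_n}\mathcal F$. It also works on $\mathcal F$, because the sample laws under $f$ and $P_{m_n}f$ have Kullback–Leibler divergence at most $n\lambda_{m_n+1}/2$. ∎

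## 5 Functional Linear Regression and Deconvolution: consequences

Any Gaussian random element of $L^2[0,1]$ satisfies (G). Thus, for functional linear and functional logistic regression with Gaussian covariates, one pass with $\alpha=\eta/\sqrt n$ is asymptotically sufficient, with no condition on the spectrum. For Brownian covariates $\lambda_j\asymp j^{-2}$, and every $\theta\in(1/3,2/3)$ works.

In the deconvolution example,
$$Ah(x)^2=2\int_0^xh\,Ah\le s^{-1/2}\big(\|Ah\|_2^2+s|h|^2\big),$$
so (E$_2$) holds. With the squared loss every $\theta\in(1/3,3/5)$ works. Here too $\lambda_j\asymp j^{-2}$, so in both examples Corollary 4.8 needs only $m_n\gg\sqrt n$ numbers.

By that corollary, any guarantee in probability of an offline procedure can be attained after the pass. This includes adaptive reconstruction rates with their constants, coverage of confidence sets, and level and power of tests.

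Fonseca and Saporito bring in trees and splines by fitting them to each stochastic gradient. Theorem 4.6 offers another place for them. A tree or spline prior on $\mathcal F$, chosen after the pass, gives asymptotically the same posterior as it would on the raw data.

## 6 Conclusion

One pass of SGD can retain all the information in the sample of an ill-posed problem, provided the last iterate is kept along with the average.

Our results assume a correctly specified likelihood and do not bound the cost of the computation after the pass. The negative results are worst-case statements over classes of operators. They concern (1), not the weaker conclusion of Corollary 4.8. The endpoints of the intervals remain open, as does the logistic loss under (E$_b$) with $\theta<1/2$.

## Appendix A. Proof of Lemma 4.3

We use two standard facts.

- **Exchangeability.** If $f'$ is a posterior draw, then $(\text{data},f')$ and $(\text{data},f^\circ)$ have the same law. An estimate of a functional of $f^\circ$ is therefore an equally good estimate of that functional of $f'$.
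- **Median of means.** From $N$ i.i.d. variables with variance at most $v$, and for $1\le y\le cN$, the mean can be estimated within $C\sqrt{vy/N}$ with probability at least $1-e^{-y}$ (Lugosi and Mendelson, 2019).

**Step 1: an $L^2$ bound.** This step applies under either condition, to any subsample of size at least $cn$. Let $m$ attain the minimum defining $\varepsilon_n^2$, so that $m\le C\sqrt n$. Take a $1/2$-net, of size at most $5^m$, of the unit sphere of $AP_m\mathbb H\subset L^2(\mu)$.

For $v$ in the net and given $f^\circ$, the variable $Yv(X)$ has mean $\mu[\psi'(Af^\circ)v]$ and variance at most $C$. Estimate each of these means with $y=t+2m$. Put $h=f'-f^\circ$ and $r=\psi'(Af')-\psi'(Af^\circ)$. By exchangeability, with probability at least $1-2e^{-t}$,
$$|\mu[rv]|\le C\sqrt{(m+t)/n}\,\|v\|_2\quad\text{for all }v\in AP_m\mathbb H.$$
Split $h=P_mh+(I-P_m)h$. On this event, Lemma 4.2 gives
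$$c\|Ah\|_2^2\le\mu[r\,Ah]\le\Big(C\sqrt{(m+t)/n}+2\sqrt{\lambda_{m+1}}\Big)\|Ah\|_2.$$
Hence $\|Ah\|_2^2\le C(\varepsilon_n^2+t/n)$. Under (G), $\|Ah\|_6\le C\|Ah\|_2$, and the lemma follows. Under (E$_b$) we obtain
$$\|Ah\|_4^2\le\|Ah\|_\infty\|Ah\|_2\le Cn^{-1/6}.\tag{6}$$

**Step 2: one refinement under (E$_b$).** Split the half-sample into a fixed number of batches of nearly equal size, and put $\tau^2=(t+\log n)/n$. Suppose a posterior draw $g$ from the first $k$ batches satisfies $\|A(g-f^\circ)\|_4^2\le\beta$ with probability at least $1-Ce^{-t}$. We claim that a draw $f'$ from the first $k+1$ batches satisfies, with probability at least $1-C'e^{-t}$,
$$\|A(f'-f^\circ)\|_p^2\le C(\log n)^2(\tau+\beta)^{2b/(b+1)}.\tag{7}$$

Let $s_j=\kappa2^{-j}$, and let $J$ be the first index with $s_J\le1/n$. Let $E_j$ be the spectral projection of $K$ on $(s_{j+1},s_j]$ for $0\le j<J$, and on $[0,s_J]$ for $j=J$. For $j<J$ and fixed $x$, the function $v=AK^{-1}E_j\Phi(x)$ satisfies
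$$\mu[v\,Af]=AE_jf(x),\qquad\|v\|_2^2\le3\kappa s_j^{-1/b}.$$

On batch $k+1$ form the responses
$$Y^*=Ag(X)+\frac{Y-\psi'(Ag(X))}{\psi''(Ag(X))}.$$
Given $X$, $g$ and $f^\circ$, their second moment is bounded. By Taylor's formula their mean is within $C(A(g-f^\circ)(X))^2$ of $Af^\circ(X)$. Thus, when $\|A(g-f^\circ)\|_4^2\le\beta$, median of means applied to $v(X)Y^*$ estimates $AE_jf^\circ(x)$ within $Cs_j^{-1/(2b)}(\tau+\beta)$, with failure probability at most $e^{-t}n^{-b-1}$.

By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-t}$ this accuracy holds for all $j<J$ outside a set of $x$ of measure at most $n^{-b}$. Adjoining $g$ to the data does not change the posterior, so the same statement holds with $f'$ in place of $f^\circ$. With $h=f'-f^\circ$, outside a set of measure $2n^{-b}$ we therefore have
$$|AE_jh(x)|^2\le Cs_j^{-1/b}(\tau+\beta)^2.$$
For $j=J$ this holds everywhere, by (2) with $s=s_J$.

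Now $\|AE_jh\|_2^2\le4s_j$, $\|AE_jh\|_\infty\le C$ and $p-2=2b$. Consequently
$$\|AE_jh\|_p^p\le C\big(s_j^{-1/b}(\tau+\beta)^2\big)^bs_j+Cn^{-b}\le C(\tau+\beta)^{2b}.$$
Summing the $O(\log n)$ norms proves (7).

**Step 3: iteration.** Start from (6). Since $p\ge4$, the right side of (7) can serve as the next $\beta$. We have $2b/(b+1)>1$ and $n^{-1/2}\le\tau\le Cn^{-1/6}$, so $\beta\le\tau$ after a number of rounds that depends only on $b$. One more round, using the last batch, gives the bound $C(\log n)^2\tau^{2b/(b+1)}\le\omega_n(t)$. ∎

## Appendix B. Proof of Proposition 4.5

Fix an arbitrary sequence of priors. Replace $\hat y_i$ by $0$ whenever $\|\hat y_i\|_{\rm sg}$ exceeds a large constant. By (5), this changes nothing with probability tending to one. We may thus assume that $\|\hat y_i\|_{\rm sg}$ and $\|r_i\|_{\rm sg}$ are always bounded. Enlarging $Q_n$ slowly, we may also assume that $\sum_i\|r_i\|_q^2\le Q_n$ with probability tending to one.

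We will need
$$\chi_n:=\sup_{1\le t\le n^{2/3}}\frac{\omega_n(t)\,(Q_n+n\omega_n(t))}{t}\longrightarrow0.\tag{8}$$
The term with $Q_n$ tends to zero because $\omega_n(t)\le t\omega_n(1)$. The other term is at most $C(n\varepsilon_n^4+n^{-1/3})$ under (G), where $\sqrt n\,\omega_n(1)\to0$ gives $n\varepsilon_n^4\to0$. Under (E$_b$) it is at most $C(\log n)^6n^{-(b-1)/(3b+3)}$.

**Step 1: centering each half with the other.** Let $M_1(f)$ and $M_2(f)$ be the parts of the sum (4) over the first and second halves of the sample. If unlabeled inputs $X_j'$ are used, put
$$M_3(f)=-\sum_{j=1}^n\big\{\ell(\bar y_n,Af)(X_j')-\mu[\ell(\bar y_n,Af)]\big\},$$
and otherwise put $M_3=0$. Then $\tilde\Pi_n\propto e^{M_1+M_2+M_3}\Pi_n$.

Draw $f_1$ from the posterior given the *second* half, draw $f_2$ from the posterior given the *first* half, and set $f_3=f_1$. Let $\mathcal D$ be generated by the sample, the unlabeled inputs and these draws. The law of $f^\circ$ given $\mathcal D$ is still $\Pi_n$. Put
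$$N_k=M_k(f^\circ)-M_k(f_k),\qquad N=N_1+N_2+N_3.$$

If a probability measure $P'$ is proportional to $vP$, then $\mathrm{TV}(P,P')\le\int|v-1|\,dP$. Subtracting the $\mathcal D$-measurable constants $M_k(f_k)$ does not change $\tilde\Pi_n$. Hence, for every event $G\in\mathcal D$,
$$\mathbb E\,\mathrm{TV}(\Pi_n,\tilde\Pi_n)\le\mathbb P(G^c)+\mathbb E\big[1_G|e^N-1|\big].\tag{9}$$

**Step 2: localization.** We have $\mathbb E\sup_{\mathcal F}|M_k|\le C\sqrt n$. Indeed, $M_k(f)$ is the sum of two terms.

- One is the inner product of $f$ with an $\mathbb H$-valued martingale of second moment at most $Cn$.
- The other is a centered empirical sum of $\psi(Af)$. For the squared loss it is bounded by the Hilbert–Schmidt norm of $\sum(\Phi\otimes\Phi-K)$. For the logistic loss, $\psi$ is $1$-Lipschitz, so symmetrization and contraction apply.

Let $\delta_k=A(f_k-f^\circ)$ and $Z=\max_k\|\delta_k\|_p^2$. By Lemma 4.3, $nZ=O_P(n\omega_n(1))=o_P(\sqrt n)$. Therefore the event
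$$G=\Big\{\max_k\sup_{\mathcal F}|M_k|\le n^{3/5},\quad\sum_i\|\hat y_i-\psi'(Af_1)\|_q^2\le4Q_n\Big\}\in\mathcal D$$
has probability tending to one.

Let $\Omega=G\cap\{Z\le\omega_n(n^{2/3})\}$. By Lemma 4.3, the set $G\setminus\Omega$ contributes at most $C\exp(6n^{3/5}-n^{2/3})\to0$ to (9).

**Step 3: exponential supermartingales.** For $k=1,2$ and all $i\le n$, let
$$\Delta_i^k=\ell(\hat y_i,Af^\circ)-\ell(\hat y_i,Af_k).$$
Since $\psi''\le1$, we have $|\Delta_i^k|\le|\delta_k|(|r_i|+|\delta_k|)$. For $s>0$ define
$$\Lambda(s)=\max_{k=1,2}\ \max_\pm\ \sum_{i=1}^n\log\mu\big[\exp\big(\pm s(\Delta_i^k-\mu[\Delta_i^k])\big)\big].$$
Every summand is nonnegative. We claim that
$$\mathbb E\exp\big(\pm sN_k-\Lambda(s)\big)\le1,\qquad k=1,2,3.\tag{10}$$

For $k=1,2$ and $i$ in half $k$, condition on $f^\circ$, $f_k$ and the first $i-1$ observations. Then $\Delta_i^k$ is fixed. Moreover $X_i$ still has law $\mu$, because $f_k$ was computed from the other half. So $N_k$ is a sum of martingale differences, and (10) follows from its exponential supermartingale.

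For $k=3$, condition on everything except the $X_j'$. Then $-N_3$ is a centered i.i.d. sum of the function $\frac1n\sum_i\Delta_i^1$, and (10) follows from Hölder's inequality.

**Step 4: bounding $\Lambda$.** On $\Omega$ we have $\|\delta_k\|_{\rm sg}=o(1)$ uniformly, by (G) or by Lemma 4.2(4). Hence, for each fixed $L$, $\mu[e^{L|\Delta_i^k|}]\le2$ on $\Omega$ for large $n$. Also
$$\log\mu\big[e^{\pm s(\Delta-\mu[\Delta])}\big]\le\mu\big[e^{\pm s\Delta}-1\mp s\Delta\big]\le s^2\mu\big[\Delta^2e^{s|\Delta|}\big].$$
Apply Hölder's inequality, using $2/p+2/q<1$ and $q\le p$. For fixed $s$ and large $n$, on $\Omega$,
$$\Lambda(s)\le Cs^2Z\sum_i\big(\|r_i\|_q^2+Z\big)\le Cs^2Z(Q_n+nZ).$$

Let $V=1_\Omega Z(Q_n+nZ)$. By (8) and Lemma 4.3, $\mathbb P(V>\chi_nt)\le Ce^{-t}$ for $1\le t\le n^{2/3}$. The same holds for larger $t$, since $V\le\chi_nn^{2/3}$. Therefore $\mathbb E[1_\Omega e^{\Lambda(s)}]\le1+o(1)$ for each fixed $s$.

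**Step 5: conclusion.** By Cauchy–Schwarz and (10) at $2s$, we get $\mathbb E[1_\Omega e^{\pm sN_k}]\le1+o(1)$ for each fixed $s$. By convexity,
$$\mathbb E\big[1_\Omega e^{s|N|}\big]\le\frac13\sum_k\mathbb E\big[1_\Omega e^{3s|N_k|}\big]\le2+o(1).$$
For $s\ge1$ we have $|e^N-1|\le e^{s|N|}/s$. The upper limit of (9) is thus at most $2/s$, and $s$ is arbitrary. ∎

## Appendix C. Proof of Theorem 4.6

We verify the hypotheses of Proposition 4.5. Put $h_i=f^\circ-g_i$ and $\Phi_i=\Phi(X_i)$.

**Step 1: cumulative error.** Let $\mathbb E_{i-1}$ denote expectation given $f^\circ$ and the first $i-1$ observations. By Lemma 4.2, and since $\alpha\to0$,
$$\begin{aligned}\mathbb E_{i-1}|h_i|^2&=|h_{i-1}|^2-2\alpha\,\mu[r_i\,A(g_{i-1}-f^\circ)]+\alpha^2\mu\big[|\Phi|^2(r_i^2+\psi''(Af^\circ))\big]\\&\le|h_{i-1}|^2-\alpha\|r_i\|_2^2+C\alpha^2.\end{aligned}$$
Sum this over $i$, and apply the maximal inequality to the nonnegative supermartingale $|h_i|^2+C(n-i)\alpha^2$. We obtain
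$$\sum_i\mathbb E\|r_i\|_2^2\le\frac1\alpha+Cn\alpha,\qquad\max_i|h_i|^2=O_P(1+n\alpha^2).\tag{11}$$

**Step 2: a decomposition for the squared loss.** Write $Y_i=Af^\circ(X_i)+\xi_i$ and $B_i=I-\alpha\Phi_i\otimes\Phi_i$. Then $h_i=\beta_i+\nu_i$, where
$$\beta_i=B_i\beta_{i-1},\quad\beta_0=f^\circ,\qquad\nu_i=B_i\nu_{i-1}-\alpha\xi_i\Phi_i,\quad\nu_0=0.$$
The event $\{\alpha\max_i|\Phi_i|^2\le1\}$ has probability tending to one, and under (E$_b$) it is certain. On this event,
$$|\beta_i|^2\le|\beta_{i-1}|^2-\alpha\langle\Phi_i,\beta_{i-1}\rangle^2,\qquad\mathrm{Cov}(\nu_i\mid X_1,\dots,X_n)\preceq\alpha I.\tag{12}$$
The second bound follows by induction from $\alpha B_i^2+\alpha^2\Phi_i\otimes\Phi_i\preceq\alpha I$. Given the inputs, $\nu_i$ is centered and Gaussian.

**Step 3: the sub-Gaussian bound.** For the logistic loss, $|r_i|\le1$. For the squared loss, $r_i=-Ah_{i-1}$, and on the event of Step 2 we have $\|A\beta_i\|_{\rm sg}\le C$.

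On that event, by (12), the variable $\exp(\|A\nu_i\|_2^2/(4\alpha\kappa))$ under (G), and the variable $\mu[\exp((A\nu_i)^2/(4\alpha\kappa))]$ under (E$_b$), has conditional mean at most $\sqrt2$. With probability tending to one it is at most $n^2$ for all $i$. In either case this gives $\|A\nu_i\|_{\rm sg}^2\le C\alpha\log n$, which proves the first part of (5).

**Step 4: condition (G).** Take $q=6$. By Lemma 4.2(3) and (11), the second part of (5) holds with $Q_n=n^{\max(\theta,1-\theta)}$. The hypothesis of the theorem says that $Q_n\omega_n(1)\to0$. The two special cases follow from $\varepsilon_n^2=o(n^{-1/2})$ and from $\varepsilon_n^2\le Cn^{-b/(b+1)}$, respectively.

**Step 5: condition (E$_b$).** By Lemma 4.2(4) and interpolation, for $|h|\le L$,
$$\|Ah\|_q^2\le C_L\|Ah\|_2^{2\sigma},\qquad\sigma=1-\frac{1-2/q}{b}.\tag{13}$$
The requirement $1/p+1/q<1/2$ means $q>2(b+1)/b$. As $q$ decreases to this value, $\sigma$ tends to $(b^2+b-1)/(b^2+b)$. Since $\theta\in I_E(b)$, we can fix an admissible $q\le p$ with $(1-\theta)\sigma>1/(b+1)$. Set
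$$Q_n=\sqrt n+n\alpha+n(n\alpha)^{-\sigma}.$$
Each term is polynomially smaller than $n^{b/(b+1)}$, so $Q_n\omega_n(1)\to0$.

For the squared loss, (12) gives $|\beta_i|\le1$, $\sum_i\mathbb E\|A\beta_{i-1}\|_2^2\le1/\alpha$ and $\mathbb E\|A\nu_i\|_q^2\le C\alpha$. By (13) and Jensen's inequality, $\sum_i\mathbb E\|r_i\|_q^2\le CQ_n$.

For the logistic loss with $\theta\ge1/2$, (11) gives $\max_i|h_i|=O_P(1)$ and $\sum_i\|r_i\|_2^2=O_P(1/\alpha)$. On $\{\max_i|h_i|\le L\}$, Lemma 4.2 and (13) give $\|r_i\|_q^2\le C_L\|r_i\|_2^{2\sigma}$. Jensen's inequality again yields (5). ∎

## Appendix D. Proof of Theorem 4.7

**Step 1: the examples.** Let $\mathbb H=\mathbb R\times\mathbb R^m$, with coordinates $v=(v^0,v^1)$. The input is $X=(\zeta,U)$, where $\zeta$ is Bernoulli($w$) and $U$ is independent and uniform on the sphere of radius $\sqrt m$. Put
$$z=\zeta U/\sqrt w,\qquad\Phi=\big(\zeta\sqrt{a/w},\ \sqrt\lambda\,z\big),\qquad f^\circ=(\varphi,\gamma e),$$
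where $e$ is uniform on the unit sphere of $\mathbb R^m$. Then $\mathbb Ez=0$, $\mathbb Ezz^\top=I$ and $K=\mathrm{diag}(a,\lambda I_m)$.

For part 1 choose the parameters as follows.

| Case | $a$ | $w$ | $\varphi$ | $\rho$ |
|---|---|---|---|---|
| I: either class, $\theta<\frac1{b+1}$ | $1$ | $1$ | $0$ | $\alpha$ |
| II: (G$_b$), $\theta>\frac b{b+1}$ | $1/(n\alpha)$ | $1$ | $1/2$ | $a$ |
| III: (E$_b$), $\theta>\frac{b^2-1}{b^2+b-1}$ | $1/(n\alpha)$ | $a^{1/b}$ | $1/2$ | $a/w$ |

In all cases set $m=\lceil(\log n)/\rho\rceil$, $\lambda=m/n$ and $\gamma=1/2$.

The inequality on $\theta$ gives $m^{b+1}=o(n)$ in cases I and II, and $\alpha m^{b+1}\to0$ in case III. In cases II and III, $\alpha m\to0$ and $\lambda/w=\alpha m\rho$. In case I, $\theta<1/2$. It follows that in every case
$$\rho\to0,\quad m\rho\to\infty,\quad\alpha m\le C\log n,\quad m\lambda^{1/b}=o(w),\quad\frac\lambda w(1+\alpha m)=o(\rho).\tag{14}$$
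In particular $m=o(nw)$.

Since $x/(x+s)\le(x/s)^{1/b}$,
$$\langle\Phi,(K+s)^{-1}\Phi\rangle\le w^{-1}(a^{1/b}+m\lambda^{1/b})s^{-1/b}\le2s^{-1/b}.$$
Also $|\Phi|^2\le2$, so (E$_b$) holds. When $w=1$, (G$_b$) holds too, because $U$ is sub-Gaussian with an absolute constant and $\lambda=o(m^{-b})$. By (12),
$$\mathbb E(h_i^0)^2\le1+\alpha,\qquad\mathbb E|h_i^1|^2\le1+\alpha m.\tag{15}$$

**Step 2: the first coordinate.** Let $d_i=\sqrt{a/(w\rho)}\,h_{i-1}^0$. It is determined by the first $i-1$ observations, since $\varphi$ is a constant. We claim that
$$\mathbb Ed_i^2\le C,\qquad\mathbb P\Big(\frac1{nw}\sum_i\zeta_id_i^2\ge c\Big)\to1.\tag{16}$$
The recursion for this coordinate is
$$h_i^0=\Big(1-\frac{\alpha a\zeta_i}w\Big)h_{i-1}^0-\alpha\sqrt{a/w}\,\zeta_i\big(\xi_i+\sqrt\lambda\langle z_i,h_{i-1}^1\rangle\big).$$

In case I, by (14) and (15), the terms containing $h^1$ contribute $o(\alpha)$ to $h_i^0$ in mean square. What remains is a Gaussian autoregression with coefficient $1-\alpha$ and innovation variance $\alpha^2$. Its variance is at most $\alpha$. Its empirical mean square is $(1/2+o_P(1))\alpha$, because $n\alpha\to\infty$. This gives (16).

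In cases II and III, $d_i=h_{i-1}^0$, and $h_i^0$ equals $(1-1/n)h_{i-1}^0$ plus a martingale difference. By (15), these differences have total variance at most $C(\alpha+1/(nw))\to0$. Doob's inequality gives $\max_i|h_i^0-\frac12(1-1/n)^i|=o_P(1)$, and (16) follows.

**Step 3: what the output retains.** The second block satisfies $g_i^1=(1-\alpha\lambda)g_{i-1}^1+\alpha\sqrt\lambda\,s_i$, where
$$s_i=\sqrt\lambda\,\gamma e+(\xi_i+\sqrt\rho\,d_i)z_i+R_i,\qquad R_i=\sqrt\lambda\,(z_iz_i^\top-I)h_{i-1}^1.$$
The $R_i$ are martingale differences. By (14) and (15),
$$\mathbb E|R_i|^2\le\frac{m\lambda}w(1+\alpha m)=o(m\rho).$$

Center and rescale the sequence $(1-\alpha\lambda)^{n-i}$ to obtain weights $k_i$ with $\sum k_i=0$ and $\sum k_i^2=n$. Put $t=n\alpha\lambda=\alpha m$. The original sequence has range at most $\min(1,t)$, and its last $\lfloor n/(1+t)\rfloor$ terms have gaps at least $ct/n$. Its empirical variance is therefore at least $ct^2/(1+t)^3$, so $\max_ik_i^2\le C(1+t)\le C\log n$.

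Define
$$V=\frac1{\sqrt{nm}}\sum_is_i,\qquad V'=\frac1{\sqrt{nm}}\sum_ik_is_i.$$
The recursion gives
$$g_n^1=\alpha\sqrt\lambda\sum_i(1-\alpha\lambda)^{n-i}s_i,\qquad\sum_is_i=\frac{g_n^1}{\alpha\sqrt\lambda}+\sqrt\lambda\,(n\hat f_n^1-g_n^1).$$
Thus $(V,V')$ is a deterministic invertible linear transformation of $(g_n^1,\hat f_n^1)$, and the two pairs span the same subspace.

For a scalar sequence $x$, write $Z(x)=(nm)^{-1/2}\sum_ix_iz_i$. Let $W=Z(d)$, which is a function of the sample. Since $\gamma\sqrt{n\lambda/m}=1/2$,
$$V=\tfrac12e+Z(\xi)+\sqrt\rho\,W+o_P(\sqrt\rho),\qquad V'=Z(k\xi)+O_P(\sqrt\rho),\tag{17}$$
with errors measured in norm.

**Step 4: inner products.** Let $x$ and $y$ be any of the sequences $\xi$, $k\xi$, $d$. Each has total second moment at most $Cn$, and $z_i$ is independent of $e$, $\xi_i$ and the past. Hence $|Z(x)|=O_P(1)$, $\langle Z(x),e\rangle=O_P(m^{-1/2})$, and
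$$\langle Z(x),Z(y)\rangle=\frac1{nw}\sum_i\zeta_ix_iy_i+O_P(m^{-1/2}).\tag{18}$$
To see (18), note that the off-diagonal terms form two martingales. One has predictable variation at most $(nm)^{-1}\sum_ix_i^2$ times the largest squared norm of a partial sum of $Z(y)$. This is $O_P(1/m)$ by Doob's inequality. The other is symmetric.

For distinct $x$ and $y$, the first term on the right of (18) has mean zero and variance $O(1/(nw))=o(1/m)$. For the pair $(\xi,k\xi)$ the mean vanishes because $\sum k_i=0$. For $x=y=\xi$ and $x=y=k\xi$, that term has mean one and variance $O(\log n/(nw))\to0$.

So the vectors $e$, $Z(\xi)$, $Z(k\xi)$, $W$ have pairwise inner products $O_P(m^{-1/2})=o_P(\sqrt\rho)$. The first three have norms tending to one. By (16), $|W|\ge c$ with probability tending to one. From (17), with limits in probability,
$$\begin{gathered}|V|^2\to\tfrac54,\qquad|V'|^2\to1,\qquad\langle V,e\rangle\to\tfrac12,\\\langle V',e\rangle,\ \langle V',V\rangle,\ \langle V',W\rangle=O_P(\sqrt\rho),\\\langle W,V\rangle=\sqrt\rho\,(|W|^2+o_P(1)),\qquad\langle W,e\rangle=o_P(\sqrt\rho).\end{gathered}\tag{19}$$

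**Step 5: separating the two posteriors.** Draw $\tilde e$ from the law of $e$ given $T_n$, independently of the sample given $T_n$. Since $(T_n,\tilde e)$ and $(T_n,e)$ have the same law, $\langle V,\tilde e\rangle\to1/2$ and $\langle V',\tilde e\rangle=O_P(\sqrt\rho)$. By (19), the projection of $\tilde e$ onto the span of $V$ and $V'$ is
$$\big(\tfrac25+o_P(1)\big)V+O_P(\sqrt\rho)\,V'.$$

Applying one orthogonal map to $e$ and to all the $U_i$ preserves their joint law. It fixes the responses and the $g_i^0$, and it acts on the $g_i^1$ by the same map. Therefore, given $T_n$, the component of $\tilde e$ orthogonal to $V$ and $V'$ is rotation invariant in a space of dimension at least $m-2$. Its inner product with $W$ is $O_P(m^{-1/2})$. We conclude that
$$\langle W,\tilde e\rangle=\sqrt\rho\,\big(\tfrac25|W|^2+o_P(1)\big),\qquad\text{whereas}\qquad\langle W,e\rangle=o_P(\sqrt\rho).$$
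The sample-dependent set of directions $\{v:\langle W,v\rangle>\sqrt\rho\,|W|^2/5\}$ thus has expected mass tending to one under $\mathrm{Law}(f^\circ\mid T_n)$, and to zero under $\Pi_n$. This proves part 1.

**Step 6: one output alone.** Drop the first coordinate, and take
$$w=1,\qquad m=\lceil\log n\rceil,\qquad\lambda=\frac1{n\alpha},\qquad\gamma=\frac{\sqrt{\alpha m}}2.$$
Both (G$_b$) and (E$_b$) hold for large $n$. As before, $\gamma\sqrt{n\lambda/m}=1/2$, and now $\mathbb E|R_i|^2=o(m)$.

The vectors $g_n$ and $\hat f_n$ are weighted sums of the $s_i$, with weights proportional to $(1-1/n)^{n-i}$ and $1-(1-1/n)^{n-i+1}$, respectively. Both weight profiles have nonconstant limits. So either output is a deterministic multiple of
$$V=\frac1{\sqrt{nm}}\sum_i(1+c_nk_i)s_i,$$
where the $k_i$ are bounded, $\sum k_i=0$, $\sum k_i^2=n$ and $c_n\to c_*>0$.

Let $W=(nm)^{-1/2}\sum_ik_is_i$, a function of the sample. As in Step 3,
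$$V=\tfrac12e+Z(\xi)+c_*Z(k\xi)+o_P(1),\qquad W=Z(k\xi)+o_P(1).$$
Step 4 gives $\langle W,e\rangle\to0$, $\langle W,V\rangle\to c_*$, $\langle V,e\rangle\to1/2$ and $|V|^2\to5/4+c_*^2$. The argument of Step 5, applied to the line spanned by $V$, gives
$$\langle W,\tilde e\rangle\longrightarrow\frac{c_*}{2(5/4+c_*^2)}>0.$$
A half-space again separates the two posteriors, which proves part 2. ∎
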